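# Structured Matrix Approximation Below the Square-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix-vector products $x\to Ax$ and $x\to A^{\mathsf T}x$ are needed to find a near-optimal approximation to an unknown matrix $A$ from a finite family $\mathcal F$. Let $L=\log|\mathcal F|$. Amsel et al. showed that about $\sqrt L$ adaptive queries suffice, both for constant-factor approximation and for exact recovery of $A\in\mathcal F$ with $\pm1$ queries. We determine when this bound can be beaten, and by how much. For approximation factor $\gamma\ge2$, queries with $b$-bit entries, and constant failure probability, the worst-case query complexity is
$$\Theta\left(1+\sqrt{\frac{L}{\min\{\log\gamma,\ b+\log L\}}}\right).$$
In particular, exact recovery takes $\Theta(\sqrt{L/\log L})$ queries with $\pm1$ entries, which improves both the known upper bound and the known lower bound. Our algorithm is non-adaptive, and the lower bounds hold for adaptive algorithms.

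## 1 Introduction

Many linear operators in scientific computing and machine learning can be applied to a vector but cannot be inspected entry by entry. The solution operator of a linear PDE is one example, and the Hessian of a large model is another. Each application is expensive, so one would like to build a structured surrogate from as few applications as possible [BT23; HT23].

### 1.1 From Real Queries to Bounded Precision

A *matvec query* to $A\in\mathbb R^{n\times n}$ returns $Ax$ or $A^{\mathsf T}x$ for a chosen vector $x$. We consider the following problem from [Ams+25].

**Problem 1.** *Given a finite family $\mathcal F\subset\mathbb R^{n\times n}$ and matvec access to $A$, return with probability at least $1-\delta$ a matrix $\tilde B\in\mathcal F$ such that*
$$\|A-\tilde B\|_F\le\gamma\cdot\mathrm{OPT},\qquad \mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|_F.$$

Throughout, $L=\log|\mathcal F|\ge 1$, and logarithms are base 2.

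If $A\in\mathcal F$ is promised, the only valid answer is $A$ itself. We call this case *exact recovery*. One Gaussian query of infinite precision solves it [Ams+25, Remark 1], so precision has to be treated as a resource. A query is *$b$-bit* if its entries are integers of absolute value less than $2^b$. Responses are exact, and the entries of $A$ are arbitrary reals.

### 1.2 Prior Work

Most work on matvec complexity treats one structure at a time, such as low rank [HMT11], hierarchical structure [HT23], or a fixed sparsity pattern [MR26].

Amsel et al. [Ams+25] initiated the study of arbitrary finite families. For exact recovery, they gave an adaptive algorithm that uses $O(\sqrt L+\log(1/\delta))$ queries with $\pm1$ entries. They also proved a lower bound of $\Omega(\sqrt L/\log L)$ for binary queries.

The full version [Ams+26] solves Problem 1 with $\gamma=3+\epsilon$ using $\tilde O(\sqrt L/\epsilon^2)$ adaptive queries. It proves a lower bound of $\Omega(\sqrt{L/\log\gamma})$ and leaves open whether adaptivity is needed. An update to that paper reports that the factor $3+\epsilon$ can be bootstrapped to $1+\epsilon$ [Note26].

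### 1.3 Beyond the Square Root

For constant $\gamma$, these results identify $\sqrt L$ as the answer up to factors of $\log L$. Two gaps remain.

First, the bounds for exact recovery with sign queries differ by a factor of $\log L$. Second, the square-root algorithms gain nothing from more precise queries or a larger approximation factor. A one-sided union bound does gain from precision, and recovers $A$ with $O(1+L/b)$ queries. At $b=\sqrt L$, however, both approaches use about $\sqrt L$ queries. We will see that the correct number there is $\Theta(L^{1/4})$.

### 1.4 Our Contributions

We close both gaps with one algorithm.

**Theorem 1.** *For every finite $\mathcal F$, integer $b\ge1$, $\gamma\ge2$ and $\delta\in(0,1/2)$, Problem 1 can be solved with $O(Q)$ non-adaptive $b$-bit queries, where*
$$Q=1+\sqrt{\frac{L}{\min\{\log\gamma,\ b+\log L\}}}+\frac{\log(1/\delta)}{\min\{\log\gamma,\ b\}}.$$
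*The implied constant is absolute. For $b=1$, all queries have $\pm1$ entries.*

Setting $\gamma=2^bL$ gives the following improvement of [Ams+25, Theorem 2].

**Theorem 2.** *Any $A\in\mathcal F$ can be recovered with probability $1-\delta$ from*
$$O\left(1+\sqrt{\frac{L}{b+\log L}}+\frac{\log(1/\delta)}b\right)$$
*non-adaptive $b$-bit queries.*

We complement these results with lower bounds.

**Theorem 3.** *Let $L\ge2$, $b\ge1$, $\gamma\ge2$ and $2^{-L}\le\delta\le1/4$. For all large enough $n$, there is a family of size at most $2^L$ on which every adaptive algorithm for Problem 1 needs*
$$\Omega\left(1+\sqrt{\frac{L}{\min\{\log\gamma,\ b+\log L\}}}+\frac{\log(1/\delta)}{b}\right)$$
*$b$-bit queries. In the same parameter range, Theorem 2 is optimal up to a constant factor.*

For constant $\delta$, the comparison with [Ams+25; Ams+26] is as follows.

| Setting | Their upper bound | Their lower bound | This paper |
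|---|---|---|---|
| Recovery, $\pm1$ queries | $O(\sqrt L)$ | $\Omega(\sqrt L/\log L)$ | $\Theta(\sqrt{L/\log L})$ |
| Recovery, $b$-bit queries | $O(\sqrt L)$ | $\Omega(\sqrt L/(b\log L))$ | $\Theta(1+\sqrt{L/(b+\log L)})$ |
| Factor $\gamma\ge4$, real queries | $\tilde O(\sqrt L)$ | $\Omega(\sqrt{L/\log\gamma})$ | $\Theta(1+\sqrt{L/\log\gamma})$ |

Thus the lower bound of [Ams+26] is attained for every $\gamma\ge2$, without adaptivity. Sign queries attain it whenever $\gamma\le\mathrm{poly}(L)$.

**Remark 1.** Theorems 1 and 3 match in all parameters when $b=O(\log\gamma)$, which covers sign queries. They also match for all $b$ and $\gamma$ when $\delta$ is constant. We do not determine the optimal dependence on $\delta$ when $b\gg\log\gamma$. As in [Ams+25], we count only queries. Our decoder is not computationally efficient, and our constants are large and unoptimized.

## 2 Preliminaries

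**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. Fix $B^*\in\mathcal F$ with $\|A-B^*\|_F=\mathrm{OPT}$.

For a matrix or column vector $X$, let $X_S$ be $X$ with all rows outside $S$ set to zero. Define
$$\operatorname{tail}_k(X)=\min_{|S|\le k}\|X_{S^c}\|_F.$$
Taking unions of row sets shows that $\operatorname{tail}_{k+l}(X+Y)\le\operatorname{tail}_k(X)+\operatorname{tail}_l(Y)$.

For $m=2^\beta$, let $\mathcal U_m$ be the distribution of
$$\xi=\frac1\nu\sum_{l=0}^{\beta-1}2^l\varepsilon_l,\qquad \nu=\sqrt{(m^2-1)/3},\tag{1}$$
where the $\varepsilon_l$ are independent uniform signs. Then $\xi$ has mean 0 and variance 1, and $|\xi|\le\sqrt3$. It is uniform on $m$ points spaced more than $2/m$ apart. The coefficient of its top sign $\varepsilon_{\beta-1}$ exceeds $1/2$.

We use four standard facts.

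**Fact 1** (Littlewood–Offord inequality [Erd45]). *If $|a_1|,\dots,|a_s|\ge a>0$, then $\sum_i a_i\varepsilon_i$ lies in any given open interval of length $2a$ with probability at most $1/\sqrt s$.*

**Fact 2** (Berry–Esseen inequality [She10]). *Let $X_i$ be independent and centered, with total variance 1. The distribution function of $\sum_i X_i$ differs from the standard normal one by at most $\sum_i\mathbb E|X_i|^3$.*

In the next two facts, $\Omega$ is uniform on $\{\pm1\}^{n\times p}$, and $C\ge1$ and $c>0$ are absolute constants. These facts are needed only in Section 3.5.

**Fact 3** ([LMPV17, Theorem 1.4], with $u$ a small multiple of $\sqrt p$). *Let $T\subset\mathbb R^n$ be bounded, and let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for a standard Gaussian $g$. With probability at least $1-2e^{-cp}$,*
$$\sup_{x\in T}\big|\|\Omega^{\mathsf T}x\|-\sqrt p\|x\|\big|\le Cw(T)+\tfrac14\sqrt p\,\sup_{x\in T}\|x\|.$$

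**Fact 4** (Hanson–Wright inequality [RV13]). *For a fixed matrix $W$ and $t>0$,*
$$\Pr\left[\left|\tfrac1p\operatorname{tr}(\Omega^{\mathsf T}W\Omega)-\operatorname{tr}W\right|>t\right]\le2\exp\left(-cp\min\left\{\frac{t^2}{\|W\|_F^2},\frac t{\|W\|}\right\}\right).$$

### 2.1 Robust Zero Testing

Fix a power of two $m\ge2^{16}$ and an integer $s\ge0$, and set
$$\kappa=\max\{m,\sqrt s\}.$$
From now on, $g\in\mathbb R^n$ has i.i.d. $\mathcal U_m$ entries.

A random sign vector can miss a nonzero vector with probability $1/2$. This probability drops if the query is more precise, or if the vector has many significant entries.

**Claim 1.** *For every $z\in\mathbb R^n$, we have $\Pr\big[|\langle g,z\rangle|<\operatorname{tail}_s(z)/\kappa^2\big]\le4/\kappa$.*

*Proof.* Assume that $\tau=\operatorname{tail}_s(z)>0$, and let $v$ be the $(s+1)$st largest magnitude of an entry of $z$.

Suppose first that $v\ge\tau/\kappa$. The event places $\langle g,z\rangle$ in an open interval of length at most $2v/m$.

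- If $\kappa=m$, condition on all entries of $g$ except one with $|z_i|\ge v$. At most one of its $m$ values puts the sum in the interval.
- If $\kappa=\sqrt s$, condition on all signs in (1) except the top signs at the $s$ largest entries of $z$. Their coefficients exceed $v/2$ in magnitude, so Fact 1 applies.

In both cases the probability is at most $1/\kappa$.

Now suppose that $v<\tau/\kappa$. Condition on $g$ at the $s$ largest entries of $z$. The remaining terms $g_iz_i/\tau$ have total variance 1, and their third absolute moments sum to at most $\sqrt3v/\tau\le\sqrt3/\kappa$. By Fact 2, the probability is at most $2\sqrt3/\kappa+2/(\sqrt{2\pi}\kappa^2)\le4/\kappa$. □

The next lemma collects the consequences we need. We can afford to lose powers of $m$ and $\kappa$ in the norms, because only $\log\gamma$ enters Theorem 1.

**Lemma 1.** *Let $G\in\mathbb R^{n\times q}$ have i.i.d. $\mathcal U_m$ entries. Fix a matrix $X$ with $n$ columns, a vector $z\in\mathbb R^n$, an integer $k\ge0$, and a set $S$ of at most $k$ indices.*

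*(a) $\|XG\|_F\le m\sqrt q\,\|X\|_F$, except with probability $m^{-q}$.*

*(b) $\operatorname{tail}_k(Xg)\ge\operatorname{tail}_{2k}(X)/(2m^2)$, except with probability $16/m$.*

*(c) $\|XG\|_F\ge\sqrt q\,\|X\|_F/m^3$, except with probability $m^{-q/4}$.*

*(d) $\|G^{\mathsf T}z\|\ge\sqrt q\operatorname{tail}_s(z)/\kappa^3$, except with probability $\kappa^{-q/4}$.*

*(e) If $q\ge40k^2$, then $\|G^{\mathsf T}y\|\ge\sqrt q\,\|y\|/(2m^3)$ for all $y$ supported on $S$, except with probability $m^{-q/8}$.*

*Proof.* (a) For a unit vector $x$, (1) expresses $\langle x,g\rangle$ as a weighted sum of signs with variance 1. Its even moments are at most those of a standard Gaussian, so $\mathbb E\exp(\langle x,g\rangle^2/4)\le\sqrt2$. For $X\ne0$, Jensen's inequality over the rows gives $\mathbb E\exp(\|Xg\|^2/(4\|X\|_F^2))\le\sqrt2$. By independence and Markov's inequality, the failure probability is at most $(\sqrt2e^{-m^2/4})^q\le m^{-q}$.

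(b) Assume that $X$ has more than $2k$ rows, and sort the rows $x_i$ by decreasing norm. Call row $i$ *good* if $|\langle x_i,g\rangle|\ge\|x_i\|/m^2$. By Claim 1 with $s=0$, each row fails to be good with probability at most $4/m$. By Markov's inequality, each of the following fails with probability at most $8/m$:

- At least $k$ of the first $2k$ rows are good.
- The good rows after position $2k$ have total squared norm at least $\operatorname{tail}_{2k}(X)^2/2$.

Suppose both hold. The $k$ largest good rows are among the first $2k$. Hence, after any $k$ rows are deleted, the remaining good rows have total squared norm at least $\operatorname{tail}_{2k}(X)^2/2$. It follows that $\operatorname{tail}_k(Xg)^2\ge\operatorname{tail}_{2k}(X)^2/(2m^4)$.

(c) Apply (b) with $k=0$ to each column of $G$. At least half of the columns fail with probability at most $2^q(16/m)^{q/2}\le m^{-q/4}$. Otherwise $\|XG\|_F\ge\sqrt{q/2}\,\|X\|_F/(2m^2)$, which is enough.

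(d) Argue as in (c), using Claim 1. The failure probability is at most $2^q(4/\kappa)^{q/2}\le\kappa^{-q/4}$.

(e) Assume that $S\neq\emptyset$. The unit vectors supported on $S$ have a net of radius $1/(2m^3\sqrt{3k})$ and size at most $(6m^3\sqrt{3k})^k\le m^{5k^2}$. Part (c) holds at every net point, except with probability $m^{5k^2-q/4}\le m^{-q/8}$. Since $\|G_S\|\le\sqrt{3kq}$, passing from a net point to a nearby unit vector loses at most $\sqrt q/(2m^3)$. □

### 2.2 Warm-Up: Where the Savings Come From

We first outline the argument for exact recovery with $q$ sign queries on each side. The proof is in Section 3.

The algorithm of [Ams+25] groups the surviving candidates $B$ into buckets according to the value of $Bx$. If $A$ lies in a small bucket, querying $x$ eliminates most candidates. Otherwise, $Ax$ lies on a short list, and a left sketch $H^{\mathsf T}A$ picks it out. A sketch with $q$ rows handles lists of size $2^{\Theta(q)}$, which leads to $q^2\approx L$.

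We keep this dichotomy but ask the sketch to identify $Ax$ only *up to $s$ wrong coordinates*. By Fact 1, vectors that differ in more than $s$ coordinates have the same sketch with probability at most $s^{-q/2}$. If $s$ is a small power of $q$, the sketch therefore handles lists of size $2^{\Theta(q\log q)}$. This leads to $q^2\log q\approx L$. Anti-concentration gives similar logarithmic savings in coin weighing and graph reconstruction [ER63; CK08].

The predictions now contain errors, so they cannot stand in for exact responses. We instead issue all right queries in advance and use them to train a predictor for $x\mapsto Ax$. From the matrices that often agree with this predictor, we extract one that equals $A$ outside $O(s)$ rows. A second pair of sketches repairs those rows.

## 3 Main Result

Most of this section proves the following statement.

**Proposition 1.** *Let $m,s,\kappa$ be as in Section 2.1, and let $q$ be an integer with*
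$$q\ge640(s+1)^2\qquad\text{and}\qquad q^2\log\kappa\ge128L.\tag{2}$$
*Let $G,H,G',H',V\in\mathbb R^{n\times q}$ be independent, with i.i.d. $\mathcal U_m$ entries. From $AG$, $A^{\mathsf T}H$, $AG'$, $A^{\mathsf T}H'$ and $AV$, one can compute $\tilde B\in\mathcal F$ such that $\|A-\tilde B\|_F\le\kappa^{50}\,\mathrm{OPT}$, except with probability $6L\,m^{-q/32}$.*

### 3.1 A Short List of Candidates

Let $\sigma>0$ be a guess for an upper bound on OPT. Set
$$r=m\sigma,\qquad\rho=\kappa^6\sigma,\qquad M=\kappa^{q/8},\qquad\alpha=m^{-1/4}.$$
We process the columns $g_1,\dots,g_q$ of $G$ in rounds. As in the weighted majority algorithm [LW94], candidates are penalized for mistakes. The weight of $B\in\mathcal F$ in round $j$ is
$$w_j(B)=M^{-|\{i<j\,:\,\|(A-B)g_i\|>r\}|}.$$
The weight of a set is the sum of the weights of its members. All ties and choices of maximal sets below are resolved by a fixed ordering.

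**Definition 1.** The *bucket* $T(x,z,u)$ is the set $\{B\in\mathcal F:\|Bx-z\|\le u\}$. It is *heavy in round $j$* if its weight is at least $w_j(\mathcal F)/M$.

Consider the vectors $z\in\{Bx:B\in\mathcal F\}$ for which $T(x,z,2r)$ is heavy in round $j$. Let $Z_j(x)$ be a maximal subset of them with pairwise distances greater than $4r$. The *predictor* for round $j$ is
$$f_j(x)=\operatorname*{argmin}_{z\in Z_j(x)}\|H^{\mathsf T}z-H^{\mathsf T}Ax\|,$$
with $f_j(x)=0$ if $Z_j(x)$ is empty.

The buckets $T(x,z,2r)$ for $z\in Z_j(x)$ are disjoint, so $|Z_j(x)|\le M$. The set $Z_j(x)$ does not depend on $H$. Once $AG$ and $H^{\mathsf T}A$ are known, $f_j$ can be evaluated at any $x$ without further queries.

We say that $B$ *agrees with $f_j$ at $x$* if $\operatorname{tail}_s(f_j(x)-Bx)\le\rho$. We say that $B$ and $B'$ are *far apart* if $\operatorname{tail}_{4s}(B-B')>4m^2\rho$.

> **Algorithm 1** Candidate List
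>
> **Input:** $\mathcal F$, a scale $\sigma$, the matrices $G,H$, and the sketches $AG$, $H^{\mathsf T}A$.
>
> **Output:** A list $\mathcal C\subseteq\mathcal F$.
>
> 1. For $j=1,\dots,q$, let $\mathcal P_j=\{B\in\mathcal F:\Pr_g[B\text{ agrees with }f_j\text{ at }g]\ge\alpha\}$. This probability is an explicit finite average over a fresh $g$.
> 2. For each $j$, let $\mathcal C_j$ be a maximal subset of $\mathcal P_j$ whose members are pairwise far apart.
> 3. Return $\mathcal C=\bigcup_j\mathcal C_j$.

**Lemma 2.** *The list always satisfies $|\mathcal C|\le qm$. If $\sigma\ge\mathrm{OPT}$, then except with probability $3q\,m^{-q/16}$, some $B\in\mathcal C$ satisfies $\operatorname{tail}_{4s}(A-B)\le\kappa^9\sigma$.*

*Proof.* **List size.** We use an inclusion–exclusion argument familiar from list decoding [GRS00]. Suppose that $B$ and $B'$ are far apart and both agree with $f_j$ at $g$. Then
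$$\operatorname{tail}_{2s}((B-B')g)\le2\rho<\operatorname{tail}_{4s}(B-B')/(2m^2).$$
By Lemma 1(b), this has probability at most $16/m$.

Suppose that $\mathcal C_j$ contained $N=\lceil2/\alpha\rceil\le3m^{1/4}$ matrices. The union of their agreement events would have probability at least
$$N\alpha-\binom N2\frac{16}m\ge2-\frac{72}{\sqrt m}>1.$$
Hence $|\mathcal C_j|<N\le m$. For the rest of the proof, assume that $\sigma\ge\mathrm{OPT}$.

**Most responses lie in heavy buckets.** Call round $j$ *noisy* if $\|(A-B^*)g_j\|>r$. By Lemma 1(a) with one column, rounds are noisy independently, each with probability at most $1/m$. So fewer than $q/8$ rounds are noisy, except with probability $2^qm^{-q/8}\le m^{-q/16}$. Assume that this holds.

Call round $j$ *light* if $T(g_j,Ag_j,r)$ is not heavy in round $j$, and let $I$ be the number of light rounds. Weights never increase, and in a light round
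$$w_{j+1}(\mathcal F)\le2w_j(\mathcal F)/M\le w_j(\mathcal F)/\sqrt M.$$
Therefore $M^{-q/8}\le w_{q+1}(B^*)\le2^LM^{-I/2}$. By (2),
$$I\le\frac q4+\frac{2L}{\log M}=\frac q4+\frac{16L}{q\log\kappa}\le\frac{3q}8.$$
Thus at least $q/2$ rounds are neither noisy nor light. Call these rounds *regular*.

**Predictions in regular rounds are accurate.** In a regular round, $T(g_j,B^*g_j,2r)$ contains $T(g_j,Ag_j,r)$, so it is heavy. By maximality, some $z_j\in Z_j(g_j)$ is within $4r$ of $B^*g_j$, and hence within $5r$ of $Ag_j$.

Condition on $G$. This fixes the regular rounds, the sets $Z_j(g_j)$ and the vectors $z_j$. In each regular round, apply Lemma 1 to $H$, using part (a) for $(z_j-Ag_j)^{\mathsf T}$ and part (d) for every $z-Ag_j$ with $z\in Z_j(g_j)$. The total failure probability is at most
$$q(m^{-q}+M\kappa^{-q/4})\le2q\,m^{-q/8}.$$
If none of these bounds fails, the definition of $f_j$ gives
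$$\operatorname{tail}_s(f_j(g_j)-Ag_j)\le\frac{\kappa^3}{\sqrt q}\|H^{\mathsf T}(f_j(g_j)-Ag_j)\|\le\frac{\kappa^3}{\sqrt q}\|H^{\mathsf T}(z_j-Ag_j)\|\le5\kappa^3mr.$$
Since $5\kappa^3mr+r\le\rho$, the matrix $B^*$ agrees with $f_j$ at $g_j$ in every regular round.

**Some predictor works on fresh inputs.** This step is an online-to-batch conversion [Lit89]. Let $Y_j$ indicate the event that $B^*\notin\mathcal P_j$ but $B^*$ agrees with $f_j$ at $g_j$. Both $f_j$ and $\mathcal P_j$ are determined by $H,g_1,\dots,g_{j-1}$. So, with no conditioning on the events above,
$$\Pr[Y_j=1\mid H,g_1,\dots,g_{j-1}]\le\alpha.$$
A union bound over sets of rounds gives $\Pr[\sum_jY_j\ge q/2]\le2^q\alpha^{q/2}\le m^{-q/16}$.

**Conclusion.** The three failure probabilities sum to at most $3q\,m^{-q/16}$. Outside these events, some regular round has $Y_j=0$, which means that $B^*\in\mathcal P_j$. By maximality, some $B\in\mathcal C_j$ is not far apart from $B^*$. For this $B$,
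$$\operatorname{tail}_{4s}(A-B)\le\sigma+4m^2\rho\le\kappa^9\sigma.\qquad\square$$

### 3.2 Repairing the Remaining Rows

For any known $B$, our queries give the sketches $DG'$ and $H'^{\mathsf T}D$ of the residual $D=A-B$. Let $\hat S$ index the $\min\{4s,n\}$ rows of $DG'$ with the largest norms. Let $\operatorname{Repair}(D)$ be a matrix $Y$ that minimizes $\|H'^{\mathsf T}(D-Y)\|_F$ subject to $Y=Y_{\hat S}$.

**Lemma 3.** *For fixed $D$, we have $\|D-\operatorname{Repair}(D)\|_F\le m^9\operatorname{tail}_{4s}(D)$, except with probability $q\,m^{-q/8}$.*

*Proof.* Let $S$ attain $\tau=\operatorname{tail}_{4s}(D)$. Apply Lemma 1 to $G'$, using part (a) for $D_{S^c}$ and part (c) for each row in $S$. By the choice of $\hat S$,
$$\|D_{S\setminus\hat S}\|_F\le\frac{m^3}{\sqrt q}\|(DG')_{\hat S^c}\|_F\le\frac{m^3}{\sqrt q}\|(DG')_{S^c}\|_F\le m^4\tau.$$
Hence $\|D_{\hat S^c}\|_F\le2m^4\tau$.

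Now condition on $G'$. Apply Lemma 1 to $H'$, using part (a) for $(D_{\hat S^c})^{\mathsf T}$ and part (e) for $\hat S$. Part (e) is available because $q\ge40(4s)^2$.

Write $Y=\operatorname{Repair}(D)$. By the least-squares property, $H'^{\mathsf T}(Y-D_{\hat S})$ is an orthogonal projection of $H'^{\mathsf T}D_{\hat S^c}$. Therefore
$$\|Y-D_{\hat S}\|_F\le\frac{2m^3}{\sqrt q}\|H'^{\mathsf T}D_{\hat S^c}\|_F\le2m^4\|D_{\hat S^c}\|_F.$$
It follows that $\|D-Y\|_F\le(2m^4+1)\,2m^4\tau\le m^9\tau$. We used at most $4s+3\le q$ events, each failing with probability at most $m^{-q/8}$. □

> **Algorithm 2** Test at Scale $\sigma$
>
> **Input:** $\mathcal F$, a scale $\sigma$, and the five sketches in Proposition 1.
>
> **Output:** A member of $\mathcal F$, or "reject".
>
> 1. Compute $\mathcal C$ with Algorithm 1.
> 2. For each $B\in\mathcal C$, let $B'$ be the member of $\mathcal F$ closest to $B+\operatorname{Repair}(A-B)$ in Frobenius norm.
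> 3. If some $B'$ satisfies $\|(A-B')V\|_F\le\kappa^{20}\sqrt q\,\sigma$, accept and return it. Otherwise, reject.

We say that the test *behaves* if both of the following hold:

- If $\sigma\ge\mathrm{OPT}$, it accepts.
- If it accepts, its output satisfies $\|A-B'\|_F\le\kappa^{23}\sigma$.

**Lemma 4.** *For fixed $\sigma>0$, the test behaves, except with probability $m^{-q/32}$.*

*Proof.* There are at most $qm$ matrices $B'$, and they are independent of $V$. By Lemma 1(c), the second property fails with probability at most $qm^{1-q/4}$.

For the first property, let $\sigma\ge\mathrm{OPT}$. Condition on $G$ and $H$, and take $B$ from Lemma 2. By Lemma 3, $\hat A=B+\operatorname{Repair}(A-B)$ satisfies $\|A-\hat A\|_F\le\kappa^{18}\sigma$. Then
$$\|A-B'\|_F\le\|A-\hat A\|_F+\|\hat A-B^*\|_F\le2\kappa^{18}\sigma+\sigma\le\kappa^{19}\sigma.$$
By Lemma 1(a), this $B'$ passes Step 3.

The total failure probability is at most
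$$qm^{1-q/4}+3qm^{-q/16}+qm^{-q/8}+m^{-q}\le6q\,m^{-q/16}.$$
This is at most $m^{-q/32}$, since $m^{q/32}\ge2^{q/2}\ge6q$. □

### 3.3 Finding the Scale

Like [Ams+26], we locate the error scale by binary search. Here all tests reuse the same sketches, so the search costs no queries.

*Proof of Proposition 1.* Let $K=\kappa^{24}$. Let $d_1<\dots<d_N$ be the integer powers $d$ of $K$ for which $[d,Kd)$ contains the Frobenius distance between two distinct members of $\mathcal F$. Then $N+1\le|\mathcal F|^2$. *Test $t$* is Algorithm 2 with $\sigma=d_t/K$.

Start with $\ell=0$ and $h=N+1$. While $h>\ell+1$, run test $t=\lfloor(\ell+h)/2\rfloor$. Set $h=t$ if it accepts, and $\ell=t$ otherwise. At the end, let $\tilde B$ be the output of test $h$, or any member of $\mathcal F$ if $h=N+1$.

**Failure probability.** A behaving test accepts when $d_t\ge K\cdot\mathrm{OPT}$ and rejects when $d_t<\kappa\cdot\mathrm{OPT}$. At most one index falls in neither range. Hence at most two paths in the search tree are consistent with these forced answers.

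These paths depend only on $A$ and $\mathcal F$, and each contains at most $\lceil2L\rceil\le3L$ tests. By Lemma 4, all tests on them behave, except with probability $6Lm^{-q/32}$. In that case, by induction on its steps, the search follows one of these paths.

**Correctness.** Assume that $\tilde B\ne B^*$, and choose $t$ with $\|\tilde B-B^*\|_F\in[d_t,Kd_t)$. We claim that $t\le\ell$. This is immediate if $h=N+1$. Otherwise,
$$\|\tilde B-B^*\|_F\le2\|A-\tilde B\|_F\le2d_h/\kappa<d_h,$$
so $t<h=\ell+1$.

In particular $\ell\ge1$, so test $\ell$ was run and rejected. This implies $d_\ell<K\cdot\mathrm{OPT}$. We conclude that
$$\|A-\tilde B\|_F\le\mathrm{OPT}+Kd_\ell\le(1+K^2)\,\mathrm{OPT}\le\kappa^{50}\,\mathrm{OPT}.\qquad\square$$

### 3.4 Choosing the Parameters

Let $\gamma_0=2^{800}$.

*Proof of Theorem 1 for $\gamma\ge\gamma_0$.* Set
$$\lambda=\lfloor(\log\gamma)/800\rfloor,\qquad a=\min\{b,\lambda\},\qquad\mu=\min\{\lambda,b+\log L\},\qquad m=2^{16a}.$$
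Then $\mu\le a+\log L$ and $Q=\Theta\big(1+\sqrt{L/\mu}+\log(1/\delta)/a\big)$.

Take $s=0$ if $a\ge\log L$, and $s=\lfloor\min\{2^\lambda,L^{1/5}\}\rfloor$ otherwise. Apply Proposition 1 with
$$q=\left\lceil\max\left\{640(s+1)^2,\ \sqrt{128L/\log\kappa},\ \tfrac2a\log(6L/\delta)\right\}\right\rceil.$$

**Correctness.** Since $\kappa\le2^{16\lambda}$, we have $\kappa^{50}\le\gamma$. The failure probability is at most $6L\,2^{-aq/2}\le\delta$.

**Precision.** Split the $16a$ signs in (1) into 16 consecutive groups. This writes each query as a known linear combination of 16 vectors whose entries are odd integers of absolute value less than $2^a$. So $80q$ non-adaptive $b$-bit queries suffice. They are sign vectors when $a=1$.

**Query complexity.** We check that $q=O(Q)$.

*Case 1: $a\ge\log L$.* Here $s=0$ and $\log\kappa=16a\ge\mu$. Also $\log(6L)/a=O(1)$.

*Case 2: $a<\log L$.* Here $\mu\le\min\{\lambda,2\log L\}$, so $\log\kappa\ge\max\{16,\frac12\log s\}=\Omega(\mu)$. Also
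$$(s+1)^2+\log(6L)=O(L^{2/5})=O(\sqrt{L/\mu}).$$

In both cases, each term in the definition of $q$ is $O(Q)$. □

### 3.5 Small Approximation Factors

It remains to treat $2\le\gamma<\gamma_0$, where $Q=\Theta(\sqrt L+\log(1/\delta))$. We do so by refining a $\gamma_0$-approximation. The idea of bootstrapping from a constant factor appears in [Note26], but we need a version with non-adaptive sign queries. It follows by combining a two-sided low-rank sketch [CW09] with the deflation idea of Hutch++ [MMMW21].

**Lemma 5.** *Fix a constant $\eta\in(0,1)$. Let $R$ be an unknown matrix and let $\mathcal X$ be a known set of at most $2^L$ matrices. From $O_\eta(\sqrt L+\log(1/\delta))$ independent uniform sign queries to $R$ and $R^{\mathsf T}$, one can compute numbers $e(X)$ such that, with probability at least $1-\delta$,*
$$|e(X)-\langle R,X\rangle|\le\eta\|R\|_F\|X\|_F\qquad\text{for all }X\in\mathcal X.$$

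*Proof.* Let $\Omega_1,\Omega_2,\Omega_3$ be independent sign matrices with $p$, $p'=\lceil16C^2p\rceil$ and $p$ columns. Query $R\Omega_1$, $R^{\mathsf T}\Omega_2$ and $R\Omega_3$. Let $U$ be an orthonormal basis for the range of $R\Omega_1$, and set
$$\hat R=U(\Omega_2^{\mathsf T}U)^+\Omega_2^{\mathsf T}R,\qquad u=2C/\sqrt p,\qquad\theta=10u/\eta.$$
Let $X^-$ be $X$ with all singular values above $\theta\|X\|_F$ set to zero. Define
$$e(X)=\langle\hat R,X\rangle+\tfrac1p\langle(R-\hat R)\Omega_3,X^-\Omega_3\rangle.$$
By homogeneity, assume that $\|R\|_F=\|X\|_F=1$.

Let $R_1=(I-UU^{\mathsf T})R$. Apply Fact 3 to $\Omega_1$ and the set $T=\{R^{\mathsf T}y:\|y\|\le1,\ \|R^{\mathsf T}y\|\le u\}$, which has $w(T)\le1$. If $\|R_1\|\ge u$, there is a vector $y$ with $U^{\mathsf T}y=0$, $\|y\|\le1$ and $\|R^{\mathsf T}y\|=u$. Then $\Omega_1^{\mathsf T}R^{\mathsf T}y=0$, and Fact 3 gives the contradiction $2C\le C+C/2$. So $\|R_1\|<u$.

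Next apply Fact 3 to $\Omega_2$ twice. The unit ball of the range of $U$ has width at most $\sqrt p$, so all singular values of $\Omega_2^{\mathsf T}U$ are at least $\sqrt{p'}/2$. The set $\{R_1y:\|y\|\le1\}$ has width at most 1, so
$$\|\Omega_2^{\mathsf T}R_1\|\le\tfrac54\sqrt{p'}\,u+C\le2\sqrt{p'}\,u.$$
Since $R-\hat R=R_1-U(\Omega_2^{\mathsf T}U)^+\Omega_2^{\mathsf T}R_1$, we obtain $\|R-\hat R\|\le5u$.

The singular values of $X-X^-$ sum to at most $1/\theta$. Hence $|\langle R-\hat R,X-X^-\rangle|\le5u/\theta=\eta/2$.

The matrix $W=(R-\hat R)^{\mathsf T}X^-$ satisfies $\|W\|_F\le5u$ and $\|W\|\le50u^2/\eta$. By Fact 4, the second term of $e(X)$ is within $\eta/2$ of $\langle R-\hat R,X^-\rangle$, except with probability $2e^{-c'\eta^2p^2}$ for an absolute $c'>0$.

The total failure probability is at most $6e^{-cp}+2^{L+1}e^{-c'\eta^2p^2}$. This is at most $\delta$ for some $p=O_\eta(\sqrt L+\log(1/\delta))$. □

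*Proof of Theorem 1 for $2\le\gamma<\gamma_0$.* Use Section 3.4 to find $B_0\in\mathcal F$ such that $R=A-B_0$ satisfies $\|R\|_F\le\gamma_0\,\mathrm{OPT}$. Apply Lemma 5 with $\mathcal X=\{B-B_0:B\in\mathcal F\}$ and $\eta=1/(4\gamma_0^2)$. Allow failure probability $\delta/2$ in each step. The query vectors in Lemma 5 do not depend on $B_0$, so all queries can be issued to $A$ in advance.

Let $\tilde X\in\mathcal X$ minimize $\|X\|_F^2-2e(X)$, and return $\tilde B=B_0+\tilde X$. Comparison with $X=0$ gives $\|\tilde X\|_F^2\le2e(\tilde X)$, so $\|\tilde X\|_F\le4\|R\|_F$. The matrix $X^*=B^*-B_0$ has $\|X^*\|_F\le2\|R\|_F$. Comparison with $X^*$ now gives
$$\|A-\tilde B\|_F^2\le\mathrm{OPT}^2+2\eta\|R\|_F(\|\tilde X\|_F+\|X^*\|_F)\le(1+12\eta\gamma_0^2)\,\mathrm{OPT}^2=4\,\mathrm{OPT}^2.\qquad\square$$

By taking $\eta$ smaller, the threshold 2 in Theorem 1 can be replaced by any constant greater than 1.

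## 4 Lower Bounds

We use one hard family for each of precision, accuracy and confidence. Throughout this section, $2^{-L}\le\delta\le1/4$, and matrices are padded with zeros to size $n\times n$. To bound the success probability on a random input, it suffices to consider deterministic algorithms.

The first claim sharpens the counting argument of [Ams+25, Theorem 5]. We enlarge the entries of the hard matrices until each entry of a response carries only twice as many bits as an entry of the matrix.

**Claim 2.** *Let $k=\lfloor\sqrt{L/(b+1+\log L)}\rfloor\ge1$. For some family of size at most $2^L$, exact recovery requires at least $k/2$ queries with $b$-bit entries.*

*Proof.* Let $P=2^{b+1}k$ and $\mathcal F=\{0,\dots,P-1\}^{k\times k}$. Then $\log|\mathcal F|=k^2(b+1+\log k)\le L$.

Each response is determined by $k$ integers of absolute value less than $k2^bP=P^2/2$, so it takes at most $P^{2k}$ values. A deterministic algorithm with $q<k/2$ queries therefore has at most $P^{2kq}\le P^{k^2-k}$ possible outputs. On a uniformly random $A\in\mathcal F$, it succeeds with probability at most $P^{-k}\le1/4$. □

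The second claim is [Ams+26, Theorem 2]. We include a proof for completeness.

**Claim 3.** *Let $k=\lfloor\sqrt{L/\log(1+16\gamma)}\rfloor\ge4$. For some family of size at most $2^L$, Problem 1 requires more than $k/2$ queries, even with real entries.*

*Proof.* Let $\mathcal F$ be a $k/(4\gamma)$-net of the Frobenius ball of radius $2k$ in $\mathbb R^{k\times k}$, of size at most $(1+16\gamma)^{k^2}$. Let $A$ be a $k\times k$ standard Gaussian matrix. By Markov's inequality, $A$ lies outside the ball with probability at most $1/4$. When it lies inside, any valid output satisfies $\|A-\tilde B\|_F\le k/4$.

A deterministic algorithm with at most $k/2$ queries observes at most $k^2/2$ adaptively chosen linear functionals of $A$. Conditioned on their values, the component of $A$ orthogonal to these functionals is still standard Gaussian, in dimension $d\ge k^2/2\ge8$. Thus $\|A-\tilde B\|_F^2$ stochastically dominates a $\chi^2_d$ variable. By Chebyshev's inequality,
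$$\Pr[\chi_d^2\le k^2/16]\le\Pr[\chi^2_d\le d/8]\le\frac{128}{49d}<\frac13.$$
The success probability is therefore less than $1/4+1/3<3/4$. □

**Claim 4.** *Let $N=\lfloor\delta^{-1/2}\rfloor\ge2$. For some family of size at most $2^L$, exact recovery requires at least $(\log N)/(b+1)$ queries with $b$-bit entries.*

*Proof.* Let $\mathcal F$ consist of $0$ and the matrices $(e_i-e_j)(e_i-e_j)^{\mathsf T}$ for $1\le i<j\le N$. Then $|\mathcal F|\le N^2\le2^L$.

Suppose that an algorithm uses $q$ queries, with $2^{(b+1)q}<N$. Fix its random seed and run it on $A=0$. By the pigeonhole principle, there are $i<j\le N$ with $x_i=x_j$ in every query $x$. The algorithm then receives the same all-zero responses on $(e_i-e_j)(e_i-e_j)^{\mathsf T}$.

So every seed that succeeds on $0$ fails on some nonzero member of $\mathcal F$. By averaging, some member has failure probability at least $(1-\delta)/\binom N2>3/(2N^2)>\delta$, a contradiction. □

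*Proof of Theorem 3.* Since the number of queries is an integer, Claim 4 gives $\Omega(1+\log(1/\delta)/b)$. Claims 2 and 3 give $\Omega(\sqrt{L/(b+\log L)})$ and $\Omega(\sqrt{L/\log\gamma})$. If the condition on $k$ fails in either claim, the corresponding term is $O(1)$ and is covered by Claim 4.

Choosing the hardest of the three families proves the stated bound. Claims 2 and 4 concern exact recovery, so together they show that Theorem 2 is optimal. □

## References

[Ams+25] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. "Query Efficient Structured Matrix Approximation". Workshop paper, 2025.

[Ams+26] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. "Query Efficient Structured Matrix Learning". In: *COLT*, PMLR 336 (2026), pp. 158–194. arXiv:2507.19290.

[BT23] N. Boullé and A. Townsend. "Learning Elliptic Partial Differential Equations with Randomized Linear Algebra". In: *Foundations of Computational Mathematics* 23.2 (2023).

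[CK08] S.-S. Choi and J. H. Kim. "Optimal query complexity bounds for finding graphs". In: *STOC*. 2008.

[CW09] K. L. Clarkson and D. P. Woodruff. "Numerical linear algebra in the streaming model". In: *STOC*. 2009.

[ER63] P. Erdős and A. Rényi. "On two problems of information theory". In: *Publ. Math. Inst. Hungar. Acad. Sci.* 8 (1963).

[Erd45] P. Erdős. "On a lemma of Littlewood and Offord". In: *Bulletin of the AMS* 51 (1945).

[GRS00] O. Goldreich, R. Rubinfeld, and M. Sudan. "Learning polynomials with queries: the highly noisy case". In: *SIAM Journal on Discrete Mathematics* 13.4 (2000).

[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp. "Finding Structure with Randomness". In: *SIAM Review* 53.2 (2011).

[HT23] D. Halikias and A. Townsend. "Structured matrix recovery from matrix-vector products". In: *Numerical Linear Algebra with Applications* 31.1 (2023).

[Lit89] N. Littlestone. "From on-line to batch learning". In: *COLT*. 1989.

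[LMPV17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. "A simple tool for bounding the deviation of random matrices on geometric sets". In: *Geometric Aspects of Functional Analysis*. 2017. Numbering as in arXiv:1603.00897.

[LW94] N. Littlestone and M. K. Warmuth. "The weighted majority algorithm". In: *Information and Computation* 108.2 (1994).

[MMMW21] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. "Hutch++: Optimal Stochastic Trace Estimation". In: *SOSA*. 2021.

[MR26] C. Musco and I. Ramesh. "Nearly Instance Optimal Sparse Matrix Approximation from Matrix-Vector Products". In: *ESA*. 2026. arXiv:2606.12179.

[Note26] Note on $(1+\epsilon)$ finite family approximation, as described in the arXiv update of [Ams+26]. github.com/PratyushAvi/Structured-Matrix-Learning, 2026.

[RV13] M. Rudelson and R. Vershynin. "Hanson–Wright inequality and sub-gaussian concentration". In: *Electronic Communications in Probability* 18 (2013).

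[She10] I. G. Shevtsova. "An improvement of convergence rate estimates in the Lyapunov theorem". In: *Doklady Mathematics* 82 (2010).
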